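\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}
\setlist{nosep}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{^\intercal}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\smallmat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Totally $\Delta$-modular IPs with two non-zeros per row or column up to low rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two non-zeros per row or column up to low rank}
\institute{}
\maketitle

\begin{abstract}
It is open whether integer programs (IPs) can be solved in polynomial time when the subdeterminants of the constraint matrix are bounded by a constant.
We obtain a deterministic strongly polynomial-time algorithm if, in addition, the constraint matrix differs by a matrix of constant rank from a matrix with at most two non-zeros per row, or at most two non-zeros per column.
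This generalizes a theorem of Kober (IPCO 2025), who allows constantly many extra rows and columns in the row case, and it settles the column case, which was left open there.
We also answer Kober's question on proximity by a bound that is independent of the dimension.
\end{abstract}

\section{Introduction}
We study integer programs (IPs)
\begin{equation}
\min\,\{c\T x : Mx\le b,\ \ell\le x\le u,\ x\in\Z^n\}\tag{IP}\label{ip}
\end{equation}
with integer data, where $M\in\Z^{m\times n}$ and the entries of $\ell$ and $u$ may be infinite.
The matrix $M$ is \emph{totally $\Delta$-modular} if no square submatrix has a determinant larger than $\Delta$ in absolute value.
For $\Delta=1$, the totally unimodular (TU) case, it suffices to solve the linear relaxation.
The case $\Delta=2$ was solved by Artmann, Weismantel \& Zenklusen~\cite{AWZ17}.
Shevchenko~\cite{She96} conjectured that \eqref{ip} is polynomially solvable for every fixed $\Delta$, and this is open for all $\Delta\ge3$, see~\cite{FGH26}.

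Fiorini, Joret, Weltge \& Yuditsky~\cite{FJWY25} proved the conjecture for matrices with at most two non-zeros per row, and for matrices with at most two non-zeros per column.
Kober extended the first of these two results.

\begin{theorem}[Kober~\cite{Kob25}]\label{thm:kober}
For fixed $\Delta,k\in\N$, \eqref{ip} can be solved in strongly polynomial time if $M$ is totally $\Delta$-modular and has at most two non-zeros per row after the deletion of at most $k$ rows and at most $k$ columns.
\end{theorem}

The corresponding extension of the second result is left open in~\cite{Kob25}.
The obstacle named there is that extra rows turn a matching problem into a restricted form of exact matching.

We treat both cases, and we replace the deletion of rows and columns by a more general operation.
Call a real matrix \emph{thin} if it has at most two non-zeros in every row, or at most two non-zeros in every column.
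Call $M$ \emph{$k$-thin} if $\rank(M-A)\le k$ for some thin matrix $A$.

\begin{problem}\label{prob:general}
Fix $\Delta,k\in\N$. Solve \eqref{ip} for a matrix $M$ that is totally $\Delta$-modular and $k$-thin. The thin matrix is not part of the input.
\end{problem}

The core of Problem~\ref{prob:general} is the following matching problem with exact side constraints.
Here $G(A)$ is the signed graph with incidence matrix $A$, and a path vector is the suitably signed incidence vector of a path, see Section~\ref{sec:prelim}.

\begin{problem}\label{prob:reduced}
Fix $\Delta,k\in\N$. Let $A\in\{0,\pm1\}^{m\times n}$ have at most two non-zeros per column, and let $W\in\Z^{k\times n}$. Assume that
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item\label{P1} $G(A)$ has at most $\Delta$ disjoint odd cycles, and
\item\label{P2} $\|Wp\|_\infty\le\Delta$ for every path vector $p$.
\end{enumerate}
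Given integer vectors $b,c,d,\ell,u$, solve
\[\min\,\{c\T x: Ax=b,\ Wx=d,\ \ell\le x\le u,\ x\in\Z^n\}.\]
\end{problem}

\subsection{Contribution}
We prove the following.

\begin{theorem}\label{thm:main}
Problems~\ref{prob:general} and~\ref{prob:reduced} can be solved by deterministic strongly polynomial-time algorithms.
\end{theorem}

Setting $k$ rows and $k$ columns to zero is a change of rank at most $2k$.
Hence Theorem~\ref{thm:main} contains Theorem~\ref{thm:kober}, and it gives the missing counterpart for columns.

\begin{corollary}\label{cor:columns}
For fixed $\Delta,k\in\N$, \eqref{ip} can be solved in strongly polynomial time if $M$ is totally $\Delta$-modular and has at most two non-zeros per column after the deletion of at most $k$ rows and at most $k$ columns.
\end{corollary}

The matrices in Corollary~\ref{cor:columns} can be far from TU.
For example, Escher walls have no two disjoint odd cycles, but no bounded set of vertices meets all their odd cycles~\cite{Ree99}.

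Theorem~\ref{thm:main} also covers matrices with a linear number of dense rows and dense columns.
Let $A_1$ and $A_2$ have two non-zeros per row, and let $[A_1\ y]$ and $\smallmat{z\T\\A_2}$ be totally $\Delta$-modular.
Then $\smallmat{A_1&yz\T\\0&A_2}$ is $1$-thin, and it is totally $\Delta^2$-modular by Laplace expansion.
If $y$ and $z$ have large supports, neither Theorem~\ref{thm:kober} nor Corollary~\ref{cor:columns} applies to it.

Arbitrarily many blocks of both kinds can moreover be combined.
Let $X$ consist of a set $R$ of rows and a set $K$ of columns of $M$, with complements $\bar R$ and $\bar K$.
Put $M[X]:=M_{R,K}$ and $\lambda(X):=\rank M_{R,\bar K}+\rank M_{\bar R,K}$.
A \emph{$k$-decomposition} of $M$ is a binary tree of such non-empty sets with the following properties.
The root contains all rows and columns, each inner node is partitioned by its two children, $\lambda(X)\le k$ for each node $X$, and $M[X]$ is $k$-thin for each leaf $X$.

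\begin{corollary}\label{cor:tree}
For fixed $\Delta,k\in\N$, \eqref{ip} can be solved in strongly polynomial time if $M$ is totally $\Delta$-modular and is given with a $k$-decomposition.
\end{corollary}

Kober~\cite{Kob25} also asks whether the general proximity bound $n\Delta$ can be improved for the IPs with extra rows to which Theorem~\ref{thm:kober} reduces.
We remove the dependence on $n$, in both the row case and the column case.

\begin{theorem}\label{thm:prox}
There is a function $f$ with the following property.
Let $A\in\{0,\pm1\}^{m\times n}$ be thin, let $W\in\Z^{k\times n}$, and let $\smallmat{A\\W}$ be totally $\Delta$-modular.
Let $b,c,d,\ell,u$ be integer vectors such that
\[\min\,\{c\T x: Ax\le b,\ Wx=d,\ \ell\le x\le u,\ x\in\Z^n\}\]
is feasible.
Then for every optimal vertex $x^*$ of the linear relaxation there is an optimal integer solution $x$ with $\|x-x^*\|_\infty\le f(k,\Delta)$.
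\end{theorem}

The main new ingredient is Theorem~\ref{thm:struct}.
Call an edge set of $G(A)$ \emph{neutral} if, on the corresponding columns, the rows of $W$ are linear combinations of the rows of $A$.
We construct polynomially many neutral sets such that any bounded number of paths lies in one of them, apart from a bounded number of edges.
We also show that some optimal solution differs from a rounded LP solution along a bounded number of paths.
After a polynomial number of guesses, the constraints $Wx=d$ therefore become redundant, and an ordinary matching problem remains.
This part uses no graph minor theory.
In the row case, we use Theorem~\ref{thm:kober} as a subroutine.

\subsection{Background and related work}
Besides~\cite{FJWY25,Kob25}, the closest work is that of Aprile et al.~\cite{AFJ25}.
They solve totally $\Delta$-modular IPs on transposed network matrices with constantly many extra rows and columns, a class that is incomparable to ours.
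They also explain that matroid minor theory~\cite{GGW15} points to low-rank perturbations of thin matrices, there over a finite field and up to a change of basis, as the building blocks for the general conjecture.
Matrices with two non-zeros in all rows that decompose into totally $\Delta$-modular parts are studied by Choi et al.~\cite{CGK25} and McFarland~\cite{McF26}.
Fiorini et al.~\cite{FGH26} verify the conjecture for the standard formulations of several combinatorial problems.

For matching IPs with constantly many extra rows and no bound on the subdeterminants, Lassota \& Ligthart~\cite{LL25} give a randomized algorithm that is polynomial if the costs and the matrix are encoded in unary.
A preprint of Du~\cite{Du26} presents a deterministic algorithm for bipartite exact matching without costs.
Under \ref{P1} and \ref{P2}, our algorithm is deterministic, allows arbitrary costs, and applies to non-bipartite graphs.

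We use several known techniques.
Handling a rank-one term by guessing a linear form appears in~\cite{CKW26}.
Our use of the Steinitz lemma follows Eisenbrand \& Weismantel~\cite{EW20} and Aprile et al.~\cite{AFJ25}.
The description of minimal kernel vectors by walks is classical, see e.g.~\cite{RTT12}.
Rounding half-integral solutions by persistency goes back to Nemhauser \& Trotter~\cite{NT75}.
The chains in Section~\ref{sec:struct} play the role that ladders play in~\cite{HJM22}.
Lemma~\ref{lem:ep} is an Erd\H{o}s--P\'osa statement of the kind studied for group-labelled graphs in~\cite{HJW19}.
The dynamic program for Corollary~\ref{cor:tree} is that of Cunningham \& Geelen~\cite{CG07}, with larger leaves.

\subsection{Overview}
Section~\ref{sec:prelim} collects notation and tools.
Section~\ref{sec:reduction} reduces Problem~\ref{prob:general} to Theorem~\ref{thm:kober} and Problem~\ref{prob:reduced}.
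The proximity results are proved in Section~\ref{sec:prox}, and the structure theorem in Section~\ref{sec:struct}.
Section~\ref{sec:alg} contains the algorithms, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
We assume $k,\Delta\ge1$ and write $[k]:=\{1,\dots,k\}$.
A quantity is \emph{bounded} if it is at most some function of $k$ and $\Delta$.
The submatrix of $M$ with rows $R$ and columns $K$ is $M_{R,K}$, and $M_R$ consists of the entire rows in $R$.
We write $g\sqsubseteq h$ if $g_ih_i\ge0$ and $|g_i|\le|h_i|$ for all $i$.
As usual for IPs, rounding counts as an arithmetic operation.
Graphs have no loops but may have parallel edges, and two parallel edges form a cycle.
\emph{Disjoint} always means vertex-disjoint.

Let $A\in\{0,\pm1\}^{m\times n}$ have at most two non-zeros per column.
The vertices of the signed graph $G(A)$ are the rows of $A$.
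A column $e$ with non-zeros in two rows $v,v'$ is an edge $vv'$ of sign $-A_{v,e}A_{v',e}$.
All other columns are \emph{short}.
A cycle is \emph{odd} if the product of its signs is $-1$, and \emph{even} otherwise.

For a path $P$ with at least one edge, there is a vector $\chi^P\in\{0,\pm1\}^n$ with support $E(P)$ such that $A\chi^P$ vanishes at the inner vertices of $P$.
It is unique up to sign.
The \emph{path vectors} are the vectors $\pm\chi^P$ and the signed unit vectors of the short columns.
Every unit vector is a path vector, so \ref{P2} bounds the entries of $W$ by $\Delta$.
A cycle $C$ is even if and only if some $\chi^C\in\{0,\pm1\}^n$ with support $E(C)$ satisfies $A\chi^C=0$.
This vector is again unique up to sign, and it is a sum of two path vectors.

\begin{lemma}\label{lem:subdet}
Let $w$ be a real vector such that all subdeterminants of $\smallmat{A\\w\T}$ lie in $[-\Delta,\Delta]$.
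Then $G(A)$ has at most $\log_2\Delta$ disjoint odd cycles, and $|w\T p|\le\Delta$ for every path vector $p$.
\end{lemma}
\begin{proof}
The vertices and edges of $j$ disjoint odd cycles give a block diagonal submatrix with determinant $\pm2^j$.
For a path $P$, take the columns $E(P)$, the rows of the inner vertices, and the row $w\T$.
Expansion along the last row shows that the determinant is $\pm w\T\chi^P$.
The remaining path vectors select single entries of $w$. \qed
\end{proof}

All linear programs that we solve have bounded matrix entries, so Tardos' algorithm~\cite{Tar86} solves them in strongly polynomial time.
We also need the following three results.

\begin{theorem}[Cook, Gerards, Schrijver \& Tardos~\cite{CGST86}]\label{thm:cook}
Let $M$ be totally $\Delta$-modular, and let $x^*$ be an optimal solution of the linear relaxation of \eqref{ip}.
If \eqref{ip} is feasible, it has an optimal solution $x$ with $\|x-x^*\|_\infty\le n\Delta$.
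\end{theorem}

\begin{theorem}[{Edmonds \& Johnson, see~\cite[Theorem 36.1]{Sch03}}]\label{thm:matching}
If every column of the integer matrix $A$ has $1$-norm at most $2$, then $\min\{c\T x: Ax=b,\ \ell\le x\le u,\ x\in\Z^n\}$ can be solved in strongly polynomial time.
\end{theorem}

\begin{lemma}\label{lem:steinitz}
Let $r,D\in\N$, and let $a_1,\dots,a_N\in\Z^k$ satisfy $\|a_i\|_\infty\le D$ and $\|\sum_i a_i\|_\infty\le rD$.
If no non-empty subfamily has sum zero, then $N\le(r+1)(2kD+1)^k$.
\end{lemma}
\begin{proof}
Add $r$ integer vectors of norm at most $D$ so that the total sum is zero.
By the Steinitz lemma~\cite{GS80}, the vectors can be ordered so that all partial sums have norm at most $kD$.
The added vectors cut this order into at most $r+1$ runs, and within a run the partial sums are distinct. \qed
\end{proof}

\section{Reduction}\label{sec:reduction}
A perturbation of low rank does not in general preserve bounded subdeterminants, and the thin matrix in Problem~\ref{prob:general} is neither known nor integer.
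The next lemma deals with these points.

\begin{lemma}\label{lem:normal}
Let $M$ be totally $\Delta$-modular, and let $\rank(M-A_0)\le k$ for some real matrix $A_0$ with at most two non-zeros per row.
Given only $M$, we can find in polynomial time a set $I$ of at most $k$ rows and, after permuting columns, a representation $M=[A\ B]+UM_I$ with the following properties.
\begin{enumerate}
\item\label{N1} $A$ is a $\{0,\pm1\}$-matrix with at most two non-zeros per row, and $B$ has a bounded number of columns.
\item\label{N2} The entries of $B$ and $U$ are integer multiples of $1/\Delta!$ in $[-\Delta,\Delta]$.
\item\label{N3} Let $K$ be the set of columns of $A$, and let $R$ be the set of rows in which $A$ has two non-zeros. Then all subdeterminants of $[A\ B\ U]_R$ lie in $[-\Delta,\Delta]$, and $\smallmat{A_R\\M_{I,K}}$ is totally $2^k\Delta^2$-modular.
\end{enumerate}
\end{lemma}
\begin{proof}
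Call a pair $(I,K)$ of a row set and a column set \emph{admissible} if every row of $M$, restricted to $K$, is the sum of a vector with at most two non-zeros and a vector in the row space of $M_{I,K}$.
This can be tested by solving $O(mn^2)$ linear systems.
If $I$ indexes a row basis of $M-A_0$ and $K$ omits the columns in which $(A_0)_I$ is non-zero, then $(I,K)$ is admissible.
By enumeration, we thus find an admissible pair in which $|I|\le k$ and $K$ omits at most $2k$ columns.

A pair stays admissible if we shrink $K$, or if we drop a linearly dependent row of $M_{I,K}$.
So we make the rows of $M_{I,K}$ independent, and greedily try to pick three disjoint column bases $J_1,J_2,J_3\subseteq K$ of $M_{I,K}$.
If this fails, we remove the bases found so far from $K$ and start again.
The rank drops each time, so we succeed after at most $k$ restarts, possibly with $I$ and all $J_i$ empty.

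Choose $U$ such that $S:=M-UM_I$ has at most two non-zeros per row within $K$, with $U_I=\Id$ and hence $S_I=0$.
For $i\in[3]$, let $R_i$ be the set of rows outside $I$ in which $S$ vanishes on $J_i$.
Every row outside $I$ belongs to some $R_i$.
Put $N:=M_{I,J_i}$ and $\delta:=|\det N|\in[\Delta]$.
Row operations transform
\[
\begin{bmatrix}M_{R_i}&\Id&0\\M_I&0&\Id\end{bmatrix}
\qquad\text{into}\qquad
\widetilde M_i:=\begin{bmatrix}S_{R_i}&\Id&-U_{R_i}\\N^{-1}M_I&0&N^{-1}\end{bmatrix},
\]
and they divide all maximal minors by $\det N$.
The maximal minors on the left are integers in $[-\Delta,\Delta]$.
In $\widetilde M_i$, the middle block and the columns $J_i$ together form an identity matrix.
Hence every non-zero subdeterminant of $\widetilde M_i$ equals a maximal minor up to sign, and
\begin{equation}\label{eq:pivot}
\text{every subdeterminant of $\widetilde M_i$ lies in }\{j/\delta: j\in\Z,\ |j|\le\Delta\}.
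\end{equation}

By \eqref{eq:pivot}, an entry of $S_{R_i}$ outside $\{0,\pm1\}$ is either \emph{large}, with absolute value at least $1+1/\Delta$, or \emph{small}, with absolute value at most $1-1/\Delta$.
We bound the number of columns in $K$ with such entries, in the manner of~\cite{FJWY25}.
Suppose that $s$ columns of $S_{R_i,K}$ contain a large entry, and pick one in each.
Join two of these columns if the row picked for one of them is non-zero in the other.
Each subgraph of the resulting graph has at most as many edges as vertices, so the graph is $3$-colorable.
Thus at least $s/3$ of the picked entries form a diagonal submatrix, and $(1+1/\Delta)^{s/3}\le\Delta$.
For small entries, the same argument gives $(1-1/\Delta)^{s/3}\ge1/\Delta$.
In both cases $s$ is bounded.

Remove all these columns, for $i\in[3]$, from $K$, and remove $J_1$ as well.
Let $A$ consist of the columns of $S$ in $K$, and $B$ of the other columns of $S$.
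Then \ref{N1} holds, and \ref{N2} follows from \eqref{eq:pivot}.
A row with two non-zeros in the new set $K$ vanishes on $J_1$, so $R\subseteq R_1$.
Now \eqref{eq:pivot} with $i=1$ gives the first part of \ref{N3}.
For the second part, apply the Cauchy--Binet formula to
\[
\begin{bmatrix}A_R\\M_{I,K}\end{bmatrix}=\begin{bmatrix}\Id&0\\0&N\end{bmatrix}\begin{bmatrix}A_R\\N^{-1}M_{I,K}\end{bmatrix}.
\]
It has at most $2^k$ non-zero terms, each of absolute value at most $\Delta^2$. \qed
\end{proof}

Before using the lemma, we bound the variables in the standard way.
We solve the linear relaxation of \eqref{ip} and stop if it is infeasible.
If it is unbounded, then \eqref{ip} is unbounded or infeasible, and we decide which by setting $c=0$.
Given an optimal solution $x^*$ of the relaxation, we translate by $\lfloor x^*\rfloor$.
By Theorem~\ref{thm:cook}, we may then assume
\begin{equation}\label{eq:box}
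\|\ell\|_\infty,\ \|u\|_\infty\le\beta:=n\Delta+1.
\end{equation}

\begin{proposition}\label{prop:reduction}
If Problem~\ref{prob:reduced} can be solved in strongly polynomial time for all fixed $\Delta$ and $k$, then so can Problem~\ref{prob:general}.
\end{proposition}
\begin{proof}
Assume \eqref{eq:box}.
The search for an admissible pair in Lemma~\ref{lem:normal} succeeds for $M$ or for $M\T$, and the rest of that proof uses only this pair.

Suppose first that we obtain $M=[A\ B]+UM_I$.
We enumerate the polynomially many values of $x_{\bar K}$ and of $y=M_Ix$.
For each choice, the constraints on $x_K$ are its bounds and
\[
Ax_K\le\lfloor b-Bx_{\bar K}-Uy\rfloor,\qquad M_{I,K}x_K=y-M_{I,\bar K}x_{\bar K}.
\]
In inequality form, the constraint matrix arises from $\smallmat{A_R\\M_{I,K}}$ by adding negated rows, signed unit rows and zero rows.
It is therefore totally $2^k\Delta^2$-modular.
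At most $2k$ of its rows have more than two non-zeros, so Theorem~\ref{thm:kober} applies.

Suppose now that we obtain $M\T=[A\ B]+UL$, where $L:=(M\T)_I$.
Then
\[Mx=\begin{bmatrix}A\T x\\B\T x\end{bmatrix}+L\T U\T x.\]
The integer matrix $W:=\Delta!\,[B\ U]\T$ has a bounded number of rows and bounded entries, so we can enumerate the values $d=Wx$.
For fixed $d$, the system $Mx\le b$ consists of conditions on $d$ alone, which we check, and of a system $A\T x\le b'$, where we round $b'$ down.
We add slack variables with lower bounds $0$, upper bounds $|b'_i|+n\beta$, and zero columns in $W$.
The edges of $G([A\T\ \Id])$ are the elements of $R$.
By Lemma~\ref{lem:subdet} and \ref{N3}, and by \ref{N2} for the short columns, \ref{P1} and \ref{P2} hold with $\Delta\cdot\Delta!$ in place of $\Delta$.
So we have an instance of Problem~\ref{prob:reduced}.

In both cases we return the best solution over all choices. \qed
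\end{proof}

\section{Proximity}\label{sec:prox}
Let $A$ and $W$ be as in Problem~\ref{prob:reduced}.
A \emph{Graver element} of $A$ is a $\sqsubseteq$-minimal non-zero integer vector in $\ker A$.
Every integer vector $h\in\ker A$ is a sum of Graver elements $g\sqsubseteq h$.

\begin{lemma}\label{lem:graver}
Every Graver element $g$ of $A$ is a sum of at most $\Delta+3$ path vectors.
\end{lemma}
\begin{proof}
If the support of $g$ contains a zero column, then $g$ is a signed unit vector.
Otherwise, take $|g_e|$ copies of each column $e$, multiplied by $\sign(g_e)$.
In each row, the copies have as many entries $+1$ as entries $-1$.
Pair each $+1$ with a $-1$.
This arranges the copies into closed walks, and into walks that begin and end with a short column.
Each walk yields a non-zero kernel vector $g'\sqsubseteq g$.
By minimality, \emph{every} pairing therefore yields a single walk.

Fix a pairing, and let $v_1,\dots,v_p$ be the successive visits of the walk to vertices, one for each pair.
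The \emph{sign} of a visit is the entry of the copy through which the walk arrives.
If two visits to a vertex had the same sign, exchanging their departing copies would split the walk.
So each vertex is visited at most twice, and two visits have opposite signs.

Call $[i,j]$ a \emph{return} if $i<j$ and $v_i=v_j$.
There are no returns $[i,j]$ and $[i',j']$ with $i<i'<j<j'$.
Indeed, at $v_i$ we could pair the two arriving copies, and the two departing copies.
This reverses the walk between $i$ and $j$, after which the visits $i'$ and $j'$ have the same sign, a contradiction.

An inclusion-minimal return $[i,j]$ traces a cycle, since two copies of the same column are never paired.
This cycle is odd, because its copies sum to $\pm2$ at $v_i$ and to zero elsewhere.
Distinct minimal returns trace disjoint cycles, since a common vertex would give a third visit or two crossing returns.
By \ref{P1}, there are at most $\Delta$ minimal returns.

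Cut the walk $v_1,\dots,v_p$ at one inner position of each minimal return.
No piece contains a return, so we obtain at most $\Delta+1$ paths, whose copies form path vectors.
At most two copies remain, namely the closing edge or the two short columns. \qed
\end{proof}

\begin{proposition}\label{prop:paths}
There is a bounded number $q$ with the following property.
Given an optimal vertex $x^*$ of the linear relaxation of Problem~\ref{prob:reduced}, we can compute in strongly polynomial time a vector $z\in\Z^n$ with $\|z-x^*\|_\infty<1$ such that, if the instance is feasible, $x-z$ is a sum of at most $q$ path vectors for some optimal solution $x$.
\end{proposition}
\begin{proof}
Let $E^*$ be the set of columns on which $x^*$ is fractional.
Let $\deg(v)$ be the number of non-zeros of row $v$ of $A$ in $E^*$, and let $V^*$ be the set of rows with $\deg(v)>0$.
As $b$ is integer, $\deg(v)\ge2$ for $v\in V^*$.
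As $x^*$ is a vertex, the columns $E^*$ of $\smallmat{A\\W}$ are linearly independent.
Writing $a_e$ for column $e$ of $A$, we obtain
\[
\sum_{v\in V^*}(\deg(v)-2)+\sum_{e\in E^*}(2-\|a_e\|_1)=2|E^*|-2|V^*|\le2k.
\]
Thus $E^*$ has at most $2k$ short columns.
Call $v$ \emph{special} if $\deg(v)\ge3$ or if $v$ has a non-zero in a short column of $E^*$.
There are at most $2k$ special vertices, and their degrees sum to at most $6k$.

The edges in $E^*$ split into at most $3k$ paths or cycles that start and end at special vertices and contain no other special vertex, and into disjoint cycles without special vertices.
At most $\Delta$ of the latter cycles are odd.
At most $k$ are even, because $W$ is injective on the vectors in $\ker A$ with support in $E^*$.
After splitting each cycle into two paths, $E^*$ is partitioned into the supports of at most $r:=10k+2\Delta$ path vectors $p_j$, and all inner vertices of the paths have $\deg(v)=2$.

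The equations at these inner vertices show that $(p_j)_ex^*_e$ has the same fractional part $\lambda_j$ for all $e$ in the support of $p_j$.
Hence $z:=x^*-\sum_j\lambda_jp_j$ is integer, and
\[
\|z-x^*\|_\infty<1,\qquad \ell\le z\le u,\qquad \|Az-b\|_1\le2r,\qquad \|Wz-d\|_\infty\le r\Delta.
\]

Let $x$ be an optimal solution with $\|x-z\|_1$ minimum.
We claim that no integer vector $g\neq0$ satisfies $g\sqsubseteq x-z$, $Ag=0$ and $Wg=0$.
For such a vector, $g_e>0$ implies $x_e\ge z_e+1>x^*_e$, and $g_e<0$ implies $x_e<x^*_e$.
So $x^*+\varepsilon g$ is feasible for the relaxation for small $\varepsilon>0$, which gives $c\T g\ge0$.
Then $x-g$ is an optimal solution closer to $z$, a contradiction.

The matrices $[A\ \Id]$ and $[W\ 0]$ also satisfy \ref{P1} and \ref{P2}.
Write $h:=(x-z,\,Az-b)$ as a sum of Graver elements $g\sqsubseteq h$ of $[A\ \Id]$.
By Lemma~\ref{lem:graver}, their images under $[W\ 0]$ have norm at most $D:=\Delta(\Delta+3)$.
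At most $2r$ of them use the new columns, so the images of the others sum to a vector of norm at most $3rD$.
By the claim and Lemma~\ref{lem:steinitz}, there are at most $(3r+1)(2kD+1)^k$ others.
Applying Lemma~\ref{lem:graver} to each summand and dropping the new coordinates completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:prox}]
If $A$ has at most two non-zeros per column, we add slack variables and apply Lemma~\ref{lem:subdet} and Proposition~\ref{prop:paths}.
This gives the bound $q+1$.

Now let $A$ have at most two non-zeros per row, so that the variables are the vertices of $G(A\T)$.
Let $Q:=\{x:Ax\le b,\ \ell\le x\le u\}$, and write $a\T x\le\alpha$ for any of its inequalities.
A \emph{tree vector} is a $\{0,\pm1\}$-vector $g$ whose support is the vertex set of a tree with $a\T g=0$ for all edges $a$ of the tree.
Each entry of $Wg$ is a subdeterminant of $\smallmat{A\\W}$ up to sign, so $\|Wg\|_\infty\le\Delta$.
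This is Kober's bound on the alternating weight of a tree~\cite{Kob25}.

For $h\in\Z^n$ and $j\ge1$, let $h^j$ equal $\sign(h_v)$ where $|h_v|\ge j$, and zero elsewhere.
Restricting $h^j$ to the components of the graph on its support with the edges $a$ satisfying $a\T h^j=0$ splits it into tree vectors.
We call these, over all $j$, the \emph{pieces} of $h$. They sum to $h$.
The map $h_v\mapsto h^j_v$ is odd and monotone, and therefore
\begin{equation}\label{eq:conf}
\text{$a\T g$ is zero or has the sign of $a\T h$, for every piece $g$ and every $a$.}
\end{equation}

\emph{Step 1: a half-integral point.}
By LP duality, $x^*$ minimizes $\tilde c\T x$ over $Q$ for some $\tilde c=c-W\T\lambda$.
Let $Q':=\{x\in Q:\lfloor x^*\rfloor\le x\le\lceil x^*\rceil\}$.
Since $x^*$ is a vertex of the relaxation, the minimal face of $Q'$ containing it has dimension at most $k$.
At any point of $Q'$, consider the components of the graph of tight edges.
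The directions of the minimal face are spanned by tree vectors, one for each component that has neither an odd cycle nor a tight inequality in a single variable.
Hence at most $k$ moves along tree vectors, each of length at most $1$, lead from $x^*$ to a vertex $\bar x$ of $Q'$ that still minimizes $\tilde c\T x$ over $Q$.
We have $\|W\bar x-d\|_\infty\le k\Delta$ and $2\bar x\in\Z^n$.
Each tight component at $\bar x$ is either integer, or it is fractional throughout and contains an odd cycle.

\emph{Step 2: an integer point.}
Let $z$ minimize $\tilde c\T x$ over $Q\cap\Z^n$, and put $h:=2(z-\bar x)$.
Choose $z$ with $\|h\|_1$ minimum and, subject to this, with the fewest pieces of $h$.
For every piece $g$, \eqref{eq:conf} gives $\bar x+\varepsilon g\in Q$ for small $\varepsilon>0$, and hence $\tilde c\T g\ge0$.
So $z-g$ is another minimizer whenever it lies in $Q$.
If $a\T g=-1$, then $a\T z<a\T\bar x\le\alpha$, so $a\T(z-g)\le\alpha$.
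Only inequalities with $a\T g=-2$ can thus be violated by $z-g$.

If $g$ comes from $h^2$, then $a\T g=-2$ implies $a\T h\le-4$ and $a\T z\le\alpha-2$.
Then $z-g$ lies in $Q$ and is closer to $\bar x$, which is impossible.
So $h=h^1$, and its support is the set of fractional coordinates of $\bar x$.

Suppose that the support of a piece $g$ induces no odd cycle.
Then $|a\T g|\le1$ for all $a$, so $z-g$ is a minimizer.
Passing to $z-g$ replaces $h$ by $h-2g$, which has the same norm.
By Step~1, some edge $a$ that is tight at $\bar x$ joins the support of $g$ to that of another piece.
It satisfies $a\T h=\pm2$ and $a\T(h-2g)=0$, so $h-2g$ has fewer pieces, a contradiction.
Hence each piece contains an odd cycle, and there are at most $\Delta$ pieces.
It follows that $\|Wz-d\|_\infty\le(k+\Delta)\Delta$ and $\|z-x^*\|_\infty\le1$.

\emph{Step 3: the side constraints.}
Let $x$ be an optimal integer solution with $\|x-z\|_1$ minimum.
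Suppose that a non-empty sum $g$ of pieces of $x-z$ satisfies $Wg=0$.
By \eqref{eq:conf}, both $z+g$ and $x-g$ lie in $Q$.
Then $c\T g=\tilde c\T g\ge0$, and $x-g$ is an optimal solution closer to $z$, a contradiction.
By Lemma~\ref{lem:steinitz}, $x-z$ has at most $(k+\Delta+1)(2k\Delta+1)^k$ pieces.
This bounds $\|x-z\|_\infty$. \qed
\end{proof}

\section{Structure}\label{sec:struct}
Let $A$ and $W$ satisfy \ref{P1} and \ref{P2}, and let $G:=G(A)$.
Recall that $F\subseteq E(G)$ is \emph{neutral} if, restricted to the columns $F$, every row of $W$ lies in the row space of $A$.
In that case $Wy=0$ for every $y\in\ker A$ with support in $F$.
A cycle $C$ is \emph{active} if it is even and $W\chi^C\ne0$.

The graph $G$ may contain arbitrarily many disjoint active cycles, so deleting few vertices need not make it neutral.
We show that it does suffice for the part of $G$ that is relevant to a given path.

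A \emph{chain of length $j$} consists of disjoint active cycles $C_1,\dots,C_j$ and disjoint paths $R_1,\dots,R_{j-1}$ such that $R_i$ meets $C_i$ and $C_{i+1}$.
It is \emph{clean} if $R_i$ meets no other cycle of the chain.
Put $t:=2k\Delta+3$.

\begin{lemma}\label{lem:clean}
There is no clean chain of length $t$.
\end{lemma}
\begin{proof}
Given such a chain, shorten each $R_i$ so that it meets $C_i$ and $C_{i+1}$ only in its ends.
For $1<i<t$, the ends of $R_{i-1}$ and $R_i$ divide $C_i$ into two arcs.
The paths $R_i$ and one arc of each such cycle form a path $P$.
Choose the sign of $\chi^{C_i}$ so that it cancels $\chi^P$ on this arc.
For every $S\subseteq\{2,\dots,t-1\}$, the vector $\chi^P+\sum_{i\in S}\chi^{C_i}$ is the path vector of the path that takes the other arc in the cycles indexed by $S$.

For a row $w\T$ of $W$, compare the set $S$ on which $w\T\chi^{C_i}$ is positive with the set on which it is negative.
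By \ref{P2}, $\sum_{1<i<t}|w\T\chi^{C_i}|\le2\Delta$.
Summing over the rows gives $t-2\le2k\Delta$, a contradiction. \qed
\end{proof}

Disjoint cycles $C_1,\dots,C_N$ are \emph{attached} to a path $P$ if there are $2N$ disjoint paths, called \emph{legs}, two from each $C_i$ to $P$.
A leg may be a single vertex, and both $P$ and the legs may meet any of the cycles.

\begin{lemma}\label{lem:legs}
If $j^3$ disjoint active cycles are attached to a path $P$, then there is a chain of length $j$.
If $P$ avoids these cycles and each leg meets only its own cycle, the chain can be chosen clean.
\end{lemma}
\begin{proof}
Shorten each leg so that only its last vertex is on $P$.
The legs of $C_i$ then end in vertices $l_i<r_i$ in the order of $P$, and all these vertices are distinct.
If $j$ of the intervals $[l_i,r_i]$ are disjoint, number them from left to right and take the subpaths of $P$ from $r_i$ to $l_{i+1}$.

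Otherwise, $j-1$ vertices meet all intervals, so more than $j^2$ intervals share a vertex.
Their left ends all precede their right ends.
By the Erd\H{o}s--Szekeres theorem, $j$ of them can be numbered so that $l_1,\dots,l_j$ is increasing and $r_1,\dots,r_j$ is monotone.
Take the subpaths from $r_1$ to $r_2$, from $l_2$ to $l_3$, from $r_3$ to $r_4$, and so on.

In both cases we have $j-1$ disjoint subpaths.
Extending each by the legs at its two ends gives the required paths $R_i$. \qed
\end{proof}

\begin{lemma}\label{lem:mesh}
There is a bounded number $s$ such that $G$ does not contain $s$ disjoint active cycles and $s$ disjoint connected subgraphs, each of which meets all of these cycles.
\end{lemma}
\begin{proof}
Choose $s_0$ such that every tree on $s_0$ vertices has a path on $t$ vertices or a vertex of degree at least $t^3$.
Put $s:=2s_02^{s_0^2}$.
Suppose that the cycles and subgraphs exist, and keep only $s_0$ of the cycles.
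A \emph{link} is a path whose ends lie on two different kept cycles and whose inner vertices avoid all kept cycles.

Each of the $s$ subgraphs defines a connected simple graph on the kept cycles, in which two cycles are adjacent if the subgraph contains a link between them.
Some $2s_0$ subgraphs define the same graph.
Take a spanning tree of this graph.
For each tree edge choose two corresponding links, using a different subgraph for every link.
All chosen links are disjoint.

A path on $t$ vertices in the tree gives a clean chain of length $t$.
Otherwise some cycle has $t^3$ neighbors in the tree.
These are attached to a spanning path of that cycle, and Lemma~\ref{lem:legs} again gives a clean chain of length $t$.
Both outcomes contradict Lemma~\ref{lem:clean}. \qed
\end{proof}

\begin{lemma}\label{lem:attached}
There is a bounded number $N$ such that no $N$ disjoint active cycles are attached to a path.
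\end{lemma}
\begin{proof}
By a theorem of Galvin, Rival \& Sands~\cite{GRS82}, there is a number $j=j(s,t)$ such that every graph with a path on $j$ vertices has a $K_{s,s}$ subgraph or an induced path on $2t$ vertices.
Put $N:=j^3$.
If $N$ disjoint active cycles are attached to a path, Lemma~\ref{lem:legs} gives a chain of length $j$.

Consider the bipartite graph on the cycles and the paths of this chain, where a cycle and a path are adjacent if they meet.
It has a path on $2j-1$ vertices.
A $K_{s,s}$ subgraph contradicts Lemma~\ref{lem:mesh}.
An induced path on $2t$ vertices gives a clean chain of length $t$, contradicting Lemma~\ref{lem:clean}. \qed
\end{proof}

To apply Lemma~\ref{lem:attached}, we need to find legs for many cycles at the same time.
A vertex set $X$ is \emph{linked} to a vertex set $T$ in a subgraph of $G$ if that subgraph contains $|X|$ disjoint paths from $X$ to $T$.

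We use the important separators of Marx~\cite{Mar06}.
Let $\sigma,\tau$ be non-adjacent vertices of a graph.
A \emph{separator} is a set $S$ of other vertices that meets all $\sigma$--$\tau$ paths, and $\rho(S)$ is the set of vertices reachable from $\sigma$ after deleting $S$.
An inclusion-minimal separator $S$ is \emph{important} if no separator $S'$ satisfies $|S'|\le|S|$ and $\rho(S')\supsetneq\rho(S)$.
There are at most $4^p$ important separators of size at most $p$~\cite[Chapter 8]{CFK15}.
For every separator $S$ there is an important separator $S'$ with $|S'|\le|S|$ and $\rho(S')\supseteq\rho(S)$.
To see this, first maximize $\rho(S')$ and then minimize $|S'|$.

\begin{lemma}\label{lem:link}
Let $X$ be linked to $T$ in $G$.
There is a vertex set $Z(X)\supseteq X$ of size at most $|X|+(|X|+1)4^{|X|+1}$ with the following property.
If a two-element set $Y$ is linked to $T$ in $G-Z(X)$, then $X\cup Y$ is linked to $T$ in $G$.
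\end{lemma}
\begin{proof}
Add a vertex $\sigma$ adjacent to $X$ and a vertex $\tau$ adjacent to $T$.
Let $Z(X)$ be the union of $X$ and all important separators of size at most $|X|+1$.

Suppose that $X\cup Y$ is not linked to $T$.
By Menger's theorem, a set $S$ of at most $|X|+1$ vertices meets all paths from $X\cup Y$ to $T$ in $G$.
Let $S_1\subseteq S$ be an inclusion-minimal separator.
Since $X$ is linked to $T$, we have $|S_1|\ge|X|$ and thus $|S\setminus S_1|\le1$.
Let $S_2$ be an important separator with $|S_2|\le|S_1|$ and $\rho(S_2)\supseteq\rho(S_1)$.

Each vertex of $S_1$ has a neighbor in $\rho(S_1)$, and hence lies in $\rho(S_2)\cup S_2$.
So every path from $S_1$ to $T$ meets $S_2\subseteq Z(X)$.
The two disjoint paths from $Y$ to $T$ in $G-Z(X)$ therefore avoid $S_1$.
Both must meet $S\setminus S_1$, which is impossible. \qed
\end{proof}

For a path $P$ and a vertex set $Z$, let $G(P,Z)$ be the union of the blocks of $G-Z$ that contain an edge of $P$.
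If $Z\subseteq Z'$, then $G(P,Z')\subseteq G(P,Z)$.

\begin{lemma}\label{lem:blocks}
There is a bounded number $h$ such that every path $P$ has a vertex set $Z\subseteq V(G)$ of bounded size for which $G(P,Z)$ contains fewer than $h$ disjoint active cycles.
\end{lemma}
\begin{proof}
Take $s$ and $N$ from Lemmas~\ref{lem:mesh} and~\ref{lem:attached}.
A bipartite graph with $h$ vertices on each side and no $K_{s,s}$ subgraph has $O(h^{2-1/s})$ edges~\cite{KST54}.
Choose $h$ so large that every such graph has fewer than $h^2/N^2$ edges.
Put $T:=V(P)$ and $Z_0:=\emptyset$.

For $i=1,\dots,N$ we proceed as follows.
If $G(P,Z_{i-1})$ has fewer than $h$ disjoint active cycles, we stop with $Z:=Z_{i-1}$.
Otherwise let $\mathcal C_i$ be a family of $h$ such cycles.
Each $C\in\mathcal C_i$ lies in a block of $G-Z_{i-1}$ that contains two vertices of $T$.
By Menger's theorem, some two-element set $Y_{i,C}\subseteq V(C)$ is linked to $T$ in $G-Z_{i-1}$.
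Let $Y_i$ be the union of the sets $Y_{j,C}$ with $j\le i$ and $C\in\mathcal C_j$.
Let $Z_i$ be the union of $Z_{i-1}$ and the sets $Z(X)$ of Lemma~\ref{lem:link}, over all $X\subseteq Y_i$ that are linked to $T$ in $G$.
As $|Y_i|\le2hN$, all sets $Z_i$ have bounded size.

Suppose that we never stop.
Pick $C_i\in\mathcal C_i$ uniformly and independently for $i\in[N]$.
For $i\ne j$, the bipartite intersection graph of $\mathcal C_i$ and $\mathcal C_j$ has no $K_{s,s}$ subgraph by Lemma~\ref{lem:mesh}.
So $C_i$ meets $C_j$ with probability less than $1/N^2$, and for some choice the cycles $C_1,\dots,C_N$ are disjoint.

Put $X_i:=Y_{1,C_1}\cup\dots\cup Y_{i,C_i}$.
The set $X_1$ is linked to $T$ in $G$.
If $X_{i-1}$ is linked, then $Z(X_{i-1})\subseteq Z_{i-1}$, and so $X_i$ is linked by Lemma~\ref{lem:link}.
Hence $X_N$ is linked to $T$.
This means that $C_1,\dots,C_N$ are attached to $P$, contradicting Lemma~\ref{lem:attached}. \qed
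\end{proof}

The next lemma turns a bound on disjoint active cycles into neutrality.
It is the only place in this section where \ref{P1} is needed.

\begin{lemma}\label{lem:ep}
Let $H$ be a subgraph of $G$ with at most $\eta$ disjoint active cycles.
Then $E(H-Z)$ is neutral for some set $Z$ of at most $k(8\Delta\eta+12\Delta^3)$ vertices.
\end{lemma}
\begin{proof}
We find a set $Z$ for each row $w\T$ of $W$ and take the union.
Define a weighted graph $H^\pm$ with two vertices $v^+,v^-$ for each $v\in V(H)$.
They are joined by an \emph{idle} edge of weight $0$.
For each edge $e=vv'$ of $H$ and each $\varepsilon\in\{\pm1\}$, there is an edge $e^\varepsilon$ of weight $\varepsilon w_e$.
It joins the copy of $v$ with sign $\varepsilon A_{v,e}$ to the copy of $v'$ with sign $\varepsilon A_{v',e}$.

Take a matching of $H^\pm$ that leaves $\nu$ vertices uncovered, and project its non-idle edges to $H$, giving $e^\varepsilon$ the coefficient $\varepsilon$.
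At most two of them meet at any vertex, and two that do so cancel in that row of $A$.
So the components of the projection are pairs $\{e^+,e^-\}$ of weight $0$, even cycles of weight $\pm w\T\chi^C\le2\Delta$, and paths of weight $\pm w\T\chi^P\le\Delta$.
At most $\eta$ of the cycles have non-zero weight, and each end of a path has an uncovered copy.
Hence
\begin{equation}\label{eq:matching}
\text{the matching has weight at most }2\Delta\eta+\Delta\nu/2.
\end{equation}

Let $\omega\ge0$ be the maximum weight of a fractional perfect matching of $H^\pm$.
The dual program minimizes the sum of vertex values $\pi$, subject to the values at the ends of each edge summing to at least its weight.
We use two standard facts, see~\cite[Chapter 30]{Sch03}.
The dual has a half-integral optimum $\pi$.
The primal has an optimum whose support consists of disjoint edges of value $1$ and cycles $O_1,\dots,O_\nu$ of odd length and value $1/2$.
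Choose such a primal optimum with $\nu$ minimum.

The numbers $\pi(v^+)+\pi(v^-)$ are non-negative and half-integral, and they sum to $\omega$.
So the set $Z$ of vertices $v$ for which this number is positive satisfies $|Z|\le2\omega$.
For an edge $e=vv'$ of $H-Z$, the dual constraints of $e^+$ and $e^-$ together give
\[w_e=A_{v,e}\,\pi(v^+)+A_{v',e}\,\pi(v'^+).\]
Thus $w\T$ lies in the row space of $A$ on $E(H-Z)$.
It remains to bound $\omega$.

The projection of each $O_i$ to $H$ contains an odd cycle.
Otherwise there are signs $\theta_v\in\{\pm1\}$ with $\theta_vA_{v,e}+\theta_{v'}A_{v',e}=0$ for all its edges $e=vv'$.
Coloring $v^\varepsilon$ with $\varepsilon\theta_v$ would then be a proper $2$-coloring of $O_i$, which has odd length.

Say that two cycles $O_i\ne O_j$ \emph{touch at $v$} if one contains $v^+$ and the other contains $v^-$.
In that case $v\in Z$.
Indeed, otherwise the dual constraint of $v^+v^-$ is tight.
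We could then replace $O_i$ and $O_j$ by this edge and perfect matchings of the two remaining paths.
By complementary slackness the result is optimal, contradicting the choice of $\nu$.

The graph of touching pairs thus has $\nu$ vertices and at most $|Z|\le2\omega$ edges.
Cycles that do not touch have disjoint projections, so by \ref{P1} its stable sets have size at most $\Delta$.
Tur\'an's theorem gives $\nu^2\le\Delta(\nu+4\omega)$, and hence $\nu\le\Delta+2\sqrt{\Delta\omega}$.

Finally, delete one edge from each $O_i$.
The rest splits into two matchings, each missing one vertex of $O_i$, and we keep the heavier one.
Together with the edges of value $1$, this gives a matching of weight at least $\omega-\Delta\nu/2$ with $\nu$ uncovered vertices.
By \eqref{eq:matching},
\[
\omega\le2\Delta\eta+\Delta\nu\le2\Delta\eta+\Delta^2+2\sqrt{\Delta^3\omega}\le2\Delta\eta+\Delta^2+2\Delta^3+\omega/2.
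\]
Therefore $|Z|\le2\omega\le8\Delta\eta+12\Delta^3$. \qed
\end{proof}

\begin{theorem}\label{thm:struct}
For fixed $k,\Delta,q\in\N$ there is a constant $\gamma$ with the following property.
Given $A$ and $W$ satisfying \ref{P1} and \ref{P2}, we can compute in polynomial time a family $\mathcal F$ of neutral sets such that for any at most $q$ paths in $G(A)$, some $F\in\mathcal F$ contains all but at most $\gamma$ of their edges.
\end{theorem}
\begin{proof}
In this proof, bounds may also depend on $q$.
Let $P_1,P_2,\dots$ be the paths.
Let $Z$ be the union of the sets that Lemma~\ref{lem:blocks} gives for them, and put $H:=\bigcup_iG(P_i,Z)$.
Every cycle of $H$ lies in one block of $G-Z$, and hence in some $G(P_i,Z)$.
So $H$ has at most $qh$ disjoint active cycles.
By Lemma~\ref{lem:ep}, $F:=E(H-Z')$ is neutral for some set $Z'$ of bounded size.
An edge of $P_i$ outside $F$ has an end in $Z\cup Z'$.
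Thus $F$ misses at most $2q|Z\cup Z'|$ edges of the paths, which defines $\gamma$.

Deleting $Z$ splits the paths into at most $q(|Z|+1)$ subpaths.
All paths of $G-Z$ with the same two ends use edges from the same blocks.
Hence $F$ can be computed from $Z$, $Z'$ and the pairs of ends of the subpaths.
These data consist of a bounded number of vertices.
We enumerate all choices, and let $\mathcal F$ consist of the resulting sets that are neutral, which we test by Gaussian elimination. \qed
\end{proof}

\section{Algorithm}\label{sec:alg}
We now combine Proposition~\ref{prop:paths} and Theorem~\ref{thm:struct}.

\begin{proof}[of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:reduction}, it suffices to solve Problem~\ref{prob:reduced}.
If its linear relaxation is infeasible, we stop.
Otherwise we compute an optimal vertex, the vector $z$ of Proposition~\ref{prop:paths}, and the family $\mathcal F$ of Theorem~\ref{thm:struct} for the number $q$ of that proposition.

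We enumerate all pairs $(F,y)$, where $F\in\mathcal F$ and $y\in\Z^n$ vanishes on $F$, has at most $\gamma+q$ non-zeros, and satisfies $\|y\|_\infty\le q$.
We skip a pair unless $\ell\le z+y\le u$.
For each remaining pair, we use Theorem~\ref{thm:matching} to solve
\begin{equation}\label{eq:sub}
\min\,\{c\T x: Ax=b,\ \ell\le x\le u,\ x_e=z_e+y_e\text{ for }e\in[n]\setminus F,\ x\in\Z^n\}.
\end{equation}
Among the solutions found that satisfy $Wx=d$, we return a cheapest one.
If there is none, we report infeasibility.
There are polynomially many pairs, and $\mathcal F$ depends only on $A$ and $W$, whose entries are bounded.
So the algorithm is strongly polynomial.

Any returned solution is feasible.
Conversely, suppose that the instance is feasible.
Let $\hat x$ be an optimal solution such that $\hat x-z$ is a sum of at most $q$ path vectors.
Some $F\in\mathcal F$ contains all but at most $\gamma$ edges of the corresponding paths, and at most $q$ short columns occur.
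Hence $\hat x$ is feasible for \eqref{eq:sub} for one of the pairs $(F,y)$.
Let $x$ be the solution found for this pair.
Then $x-\hat x$ lies in $\ker A$ and has support in the neutral set $F$, so $Wx=W\hat x=d$.
As $c\T x\le c\T\hat x$, the algorithm returns an optimal solution. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:tree}]
Assume \eqref{eq:box}, and let $X$ be a node with rows $R$ and columns $K$.
Let $Y_X$ and $Y'_X$ be the sets of integer vectors of $\infty$-norm at most $n\Delta\beta$ in the column spaces of $M_{\bar R,K}$ and $M_{R,\bar K}$, respectively.
Such a vector is determined by its at most $k$ entries on a row basis, so both sets can be listed in polynomial time.
For each \emph{state} $(y,y')\in Y_X\times Y'_X$, we store at most one integer vector $x_K$ with
\[
M_{R,K}x_K\le b_R-y',\qquad M_{\bar R,K}x_K=y,\qquad \ell_K\le x_K\le u_K.
\]

At a leaf, we store a cheapest such vector if one exists.
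Only the equations of a row basis are needed.
The constraint matrix is then totally $\Delta$-modular and $3k$-thin, so Theorem~\ref{thm:main} applies.

Now let $X$ have children $X_1,X_2$ with row sets $R_1,R_2$.
For all $y_1\in Y_{X_1}$ and $y_2\in Y_{X_2}$ with $(y_1)_{\bar R}+(y_2)_{\bar R}=y$, we concatenate the vectors stored for
\[\bigl(y_1,\ y'_{R_1}+(y_2)_{R_1}\bigr)\text{ at }X_1\qquad\text{and}\qquad\bigl(y_2,\ y'_{R_2}+(y_1)_{R_2}\bigr)\text{ at }X_2,\]
provided that both are states with a stored vector.
Each concatenation satisfies the constraints of $(y,y')$, and we store a cheapest one.

A feasible solution $\hat x$ of \eqref{ip} induces the state $(M_{\bar R,K}\hat x_K,\,M_{R,\bar K}\hat x_{\bar K})$ at each node, and these states are related as in the recursion.
By induction, the state induced at $X$ holds a vector of cost at most $c_K\T\hat x_K$.
So the only state of the root holds an optimal solution whenever \eqref{ip} is feasible.
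The tree has fewer than $2(m+n)$ nodes, and the running time follows. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Both halves of the theorem of Fiorini et al.~\cite{FJWY25} remain true under perturbations of constant rank, as long as the perturbed matrix has bounded subdeterminants.
The degree of our polynomial grows quickly with $k$ and $\Delta$, since we enumerate vertex sets whose sizes come from Ramsey-type arguments.
We do not know whether Problem~\ref{prob:reduced} is fixed-parameter tractable in $k$ and $\Delta$.
Theorem~\ref{thm:prox} covers extra rows only, and a proximity bound independent of $n$ for all of Problem~\ref{prob:general} remains to be found.

Our arguments also depend on the given coordinates.
In the column case, they use that all paths have bounded weight, and not only all cycles.
A version of Theorem~\ref{thm:main} that allows a change of basis would include the result of Aprile et al.~\cite{AFJ25}, and would come closer to the building blocks suggested by matroid minor theory.

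\end{document}
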